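# Random Norming after Sequential Dose Selection with a Misspecified Non-linear Regression Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential optimal design gives each subject the dose that is locally optimal at the current maximum likelihood estimator (MLE). The doses settle near one point, where a one-parameter mean function fits even if it is wrong. The observed, incremental observed and incremental expected information then agree with one another but fail to normalize the MLE, which may converge only at a rate $n^{-a}$ with $a<1/2$. Here $a>0$ compares the true and assumed slopes at the limiting dose. We determine how much information the data actually hold about the limiting parameter value. When the true mean function is smooth and otherwise unknown, it is the observed information multiplied by
$$a^2\prod_{j\ge1:\ ja<1/2}\Big(\frac{ja}{1-ja}\Big)^2 .$$
Thus root-$n$ estimation is possible for every $a>0$. A polynomial refit attains the bound. With its own random norm, it has a standard normal limit, uniformly across the transitions at $a=1/2,1/4,1/6,\dots$ as long as $a$ stays away from zero. We also find the smoothness threshold below which root-$n$ estimation is impossible.

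## 1 Introduction

Sequential designs are used to locate a median effective dose, to find a tolerable dose, and to place observations where they are most informative. In each case a working model turns the responses seen so far into the next dose. Errors in that model therefore affect which data are collected, as well as how they are analyzed. We are concerned with inference at the end of such a study.

Dose rules driven by a one-parameter model are common in quantile estimation [e.g., Wu (1985)] and in phase I trials [e.g., O'Quigley, Pepe and Fisher (1990)]. Part of their appeal is that they can find the right dose when the model is wrong [e.g., Shen and O'Quigley (1996), Ying and Wu (1997)].

Lin, Flournoy and Rosenberger (2019), building on Lane and Flournoy (2012), studied one round of locally optimal dose selection in a correctly specified nonlinear regression. They showed that three random information measures give the MLE a standard normal limit. Following Barndorff-Nielsen and Sørensen (1994), they also noted that the incremental observed information may offer robustness. This raises a question. If the selection step is repeated and the mean function is wrong, how much of the information reported by these measures is really there?

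Stochastic approximation supplies part of the answer. The MLE behaves like a Robbins–Monro sequence with a coefficient $a$, which equals one under a correct model. Such sequences converge at rate $n^{-1/2}$ if $a>1/2$ and at rate $n^{-a}$ if $a<1/2$ [e.g., Chung (1954), Sacks (1958), Major and Révész (1973), Zhang (2016)]. The usual remedies change the design [e.g., Lai and Robbins (1979, 1981), Polyak and Juditsky (1992)].

The work closest to ours is that of Frees and Ruppert (1990). They keep the design and refit by least squares, obtaining full efficiency when the design points converge quickly enough. The pointwise straight-line case of our Theorem 4.3 with $a>1/2$ is essentially theirs. In the slow range, work on elephant random walks gives fluctuation limits and higher-order expansions [Kubota and Takei (2019), Maulik, Roy and Sadhukhan (2024)] and estimates the analogue of $a$ [Bercu and Laulin (2024)]. Recent inference for misspecified adaptive experiments uses inverse-probability weights [e.g., Guo and Xu (2026)], which a deterministic dose rule does not provide.

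This paper answers the question for every $a>0$. To our knowledge, the information bound in the slow range, its attainment, the uniformity of the normal limit, and the smoothness threshold are new.

Section 2 sets out the model, and Section 3 describes the dose sequence. Section 4 treats the likelihood-based norms, constructs the new estimator and norm, and proves the lower bounds. Section 5 gives logistic, exponential and linear examples.

## 2 The Model

The responses follow
$$y_k=\mu(x_k)+\epsilon_k,\qquad \epsilon_k\ \text{i.i.d. } N(0,\sigma^2),\tag{1}$$
where $\sigma$ is known, $\mu$ is unknown, and the doses lie in a compact interval $\mathcal X$. The experimenter uses a working mean function $\eta(x,\theta)$. We assume that $\eta$ is $C^\infty$ on $\mathcal X\times\mathbb R$ and that $\dot\eta=\partial\eta/\partial\theta$ never vanishes. The working score is $\Psi_n(\theta)/\sigma^2$, where
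$$\Psi_n(\theta)=\sum_{i\le n}[y_i-\eta(x_i,\theta)]\,\dot\eta(x_i,\theta).$$
Let $\hat\theta_n$ be a measurable maximizer of the working likelihood over a compact interval $\Theta$.

The dose rule is a $C^\infty$ diffeomorphism $d:\Theta\to\mathcal X$, for example the locally optimal dose $d(\theta)=\arg\max_x\dot\eta(x,\theta)^2$. Subject $k$ receives $x_k=d(t_k)$. A first stage of fixed size $n_1$ uses an initial guess $t_1=\dots=t_{n_1}$, and $t_{k+1}=\hat\theta_k$ for $k\ge n_1$. The prediction errors are observable and satisfy
$$Y_k:=y_k-\eta(x_k,t_k)=g(t_k)+\epsilon_k,\qquad g(t):=\mu(d(t))-\eta(d(t),t).\tag{2}$$

Fix an integer $p\ge1$ and constants $a_0\in(0,1)$ and $B>0$. Let $\mathcal M=\mathcal M(p,a_0,B)$ be the class of mean functions with the following two properties.

**(A1)** There are a point $\theta^*\in\Theta$, at distance at least $1/B$ from the endpoints, and a function $\vartheta:\Theta\to\mathbb R$ such that
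$$\mu(d(t))=\eta(d(t),\vartheta(t)),\qquad |\vartheta(t)-\theta^*|\le(1-a_0)|t-\theta^*|.$$

**(A2)** The function $g$ and its first $p+1$ derivatives are continuous and bounded by $B$.

The value $\vartheta(t)$ is the parameter that fits the true mean at dose $d(t)$. So (A1) says that an unlimited sample at that dose would improve on the guess $t$. The target $\theta^*=\theta^*(\mu)$ is the unique zero of $g$. In Section 5 it is the true median effective dose or the true scale parameter. Put
$$b=\dot\eta(d(\theta^*),\theta^*),\qquad a=-g'(\theta^*)/b=1-\vartheta'(\theta^*)\in[a_0,2-a_0].$$
A correct model has constant $\vartheta$, and hence $a=1$.

Condition (A1) survives any sufficiently $C^1$-small change in $g$, with arbitrarily little loss in its constants. Indeed, the implicit function theorem shows that $\vartheta$ changes little in $C^1$ and that its fixed point moves little. The difference quotient of $\vartheta$ is also uniformly continuous on $\Theta^2$.

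Let $m(a)$ be the largest integer $m$ with $ma<1/2$, and define
$$\mathcal E(a)=\prod_{j=1}^{m(a)}\Big(\frac{ja}{1-ja}\Big)^2,\qquad \mathcal I(\mu)=\frac{a^2b^2\,\mathcal E(a)}{\sigma^2}.\tag{3}$$
Thus $\mathcal E(a)=1$ for $a\ge1/2$. The function $\mathcal E$ is continuous, because each factor equals one at the point where it enters.

We use Müntz's distance formula [see Borwein and Erdélyi (1995, Chapter 4)]. For distinct $\lambda_j>-1/2$, the distance in $L^2(0,1)$ from the constant $1$ to the span of $u^{\lambda_1},\dots,u^{\lambda_m}$ is $\prod_j|\lambda_j|/(1+\lambda_j)$. Taking $\lambda_j=-ja$ gives
$$\Big[\Big(\frac1{1-(i+j)a}\Big)_{0\le i,j\le m(a)}^{-1}\Big]_{00}=\frac1{\mathcal E(a)}.\tag{4}$$

## 3 Uniform Convergence of the Dose Sequence

### 3.1 Motivation and Definitions

The design changes character as $a$ varies, so we need bounds that hold uniformly in $\mu$. We write $X_k=\mathcal O(r_k)$ if $\sup_k|X_k|/r_k$ is bounded in probability, uniformly over the mean functions under consideration. Constants $c,C>0$ do not depend on $\mu\in\mathcal M$.

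Let $\mathcal F_k=\sigma(\epsilon_1,\dots,\epsilon_k)$. Convergence in distribution is *mixing* if the same limit holds conditionally on every event of $\mathcal F_\infty$ with positive probability [see Häusler and Luschgy (2015)].

We use two facts about predictable sequences $f_k$.

**(F1)** If $f_k=\mathcal O(k^{s-1/2})$ and $\delta>0$, then $\sum_{i\le k}f_i\epsilon_i=\mathcal O(1+k^{s+\delta})$. If $s+\delta<0$, the series converges and $\sum_{i\ge k}f_i\epsilon_i=\mathcal O(k^{s+\delta})$.

To see this, replace $f_i$ by zero when $|f_i|>Ci^{s-1/2}$, apply Doob's inequality to $\sum i^{-s-\delta}f_i\epsilon_i$, and sum by parts. The argument also applies when $f_k$ takes values in a Hilbert space.

**(F2)** For $x,v>0$,
$$P\Big(\Big|\sum f_k\epsilon_k\Big|>x\Big)\le\sigma^2v/x^2+P\Big(\sum f_k^2>v\Big).$$

This follows by stopping just before $\sum f_k^2$ exceeds $v$.

### 3.2 The Dose Sequence Under Model (1)

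Write $z_k=t_k-\theta^*$. The next two lemmas are uniform versions, for the MLE, of familiar facts about stochastic approximation.

**Lemma 3.1.** *There is $\beta\in(0,1/4)$ such that $z_k=\mathcal O(k^{-\beta})$ and*
$$z_{k+1}=\Big(1-\frac{a_k}{k}\Big)z_k+\frac{c_k\epsilon_k}{k}+\mathcal O(k^{-7/4}).\tag{5}$$
*Here $a_k$ and $c_k$ are predictable, $|a_k|\le k/2$, $a_k=a+\mathcal O(k^{-\beta})$ and $c_k=1/b+\mathcal O(k^{-\beta})$.*

*Proof.* Let $\xi_k(\theta)=\sum_{i\le k}\epsilon_i\dot\eta(x_i,\theta)$. By (F1) in the Sobolev space $H^3(\Theta)$, the supremum norms of $\xi_k,\xi_k',\xi_k''$ are $\mathcal O(k^{2/3})$. The mean value theorem gives
$$\Psi_k(\hat\theta_k)=\sum_{i\le k}\omega_i\,[\vartheta(t_i)-\hat\theta_k]+\xi_k(\hat\theta_k),\qquad C^{-1}\le\omega_i\le C.$$
Since $\hat\theta_k$ maximizes the likelihood on an interval containing $\theta^*$, we have $z_{k+1}\Psi_k(\hat\theta_k)\ge0$ for $k\ge n_1$. Hence, by (A1),
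$$|z_{k+1}|\le(1-a_0)\frac{\sum\omega_i|z_i|}{\sum\omega_i}+Rk^{-1/3},$$
with $R$ uniformly bounded in probability.

The $\omega$-weighted average of $(k/i)^\beta$ is at most $1+C^2\beta/(1-\beta)$. Choose $\beta<1/4$ so that this quantity times $2^\beta(1-a_0)$ is at most $1-a_0/2$. Induction then gives
$$|z_k|\le\max(4R/a_0,\ n_1|\Theta|)\,k^{-\beta}.$$

Each summand of $\Psi_k'(\theta)-\xi_k'(\theta)$ equals $-b^2+O(|z_i|+|\theta-\theta^*|)$. Therefore
$$-\Psi_k'(\theta)/k=b^2+\mathcal O(k^{-\beta})\quad\text{uniformly for $\theta$ between $t_k$ and $t_{k+1}$}.\tag{6}$$
Also $\sup_\Theta|\Psi_k''|=\mathcal O(k)$ and $\epsilon_k=\mathcal O(k^{1/8})$.

Beyond an index that is uniformly bounded in probability, the MLE is interior and the left side of (6) exceeds $b^2/2$. For such $k$,
$$\Psi_{k-1}(t_k)=\Psi_k(t_{k+1})=0,\qquad \Psi_k(t_k)=Y_k\dot\eta(x_k,t_k).$$
It follows that $t_{k+1}-t_k=\mathcal O(k^{-7/8})$. Taylor's theorem now yields
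$$0=Y_k\dot\eta(x_k,t_k)+\Psi_{k-1}'(t_k)(t_{k+1}-t_k)+\mathcal O(k^{-3/4}).$$
Set
$$c_k=\frac{k\,\dot\eta(x_k,t_k)}{\max\{-\Psi_{k-1}'(t_k),\,kb^2/4\}}.$$
Let $a_k$ be $-c_kg(t_k)/z_k$, extended by continuity at $z_k=0$ and truncated to $[-k/2,k/2]$. Both sequences are bounded. They have the stated expansions by (6) and the relation $g(t_k)=-abz_k+O(z_k^2)$. This proves (5), with the initial indices absorbed into the remainder. ∎

**Lemma 3.2.** *Let $\zeta_k=b^{-1}k^{-a}\sum_{i<k}i^{a-1}\epsilon_i$.*

1. *For every $\delta>0$, $z_k=\mathcal O(k^{-a}+k^{-1/2+\delta})$. Moreover, $z_k=\zeta_k+\mathcal O(k^{-a}+k^{-1/2-\beta/2})$.*
2. *Fix $a_1<1/2$ and restrict to $a\le a_1$. There are $\gamma>0$ and a random variable $L$ with $k^az_k=L+\mathcal O(k^{-\gamma})$. Both $L$ and $1/L$ are uniformly bounded in probability.*

*Proof.* (1) Put $\pi_k=\prod_{i<k}(1-a_i/i)$. The increments of $\log(k^a\pi_k)$ are $\mathcal O(k^{-1-\beta})$. Hence
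$$\log(k^a\pi_k)=\log\Pi+\mathcal O(k^{-\beta}),$$
with $\log\Pi$ uniformly bounded in probability. By (5),
$$\frac{z_k}{\pi_k}=z_1+\sum_{i<k}\Big[\frac{c_i\epsilon_i}{i\,\pi_{i+1}}+\mathcal O(i^{a-7/4})\Big].\tag{7}$$
The coefficient of $\epsilon_i$ is predictable and is $\mathcal O(i^{a-1})$, so (F1) gives the first bound.

Next multiply (5) by $(k+1)^a$ and use that bound with $\delta=\beta/4$. The result is
$$(k+1)^az_{k+1}-k^az_k=b^{-1}k^{a-1}\epsilon_k+f_k\epsilon_k+\mathcal O\big(k^{-1-\beta/4}[1+k^{a-1/2-\beta/2}]\big),$$
with predictable $f_k=\mathcal O(k^{a-1-\beta})$. Summing and applying (F1) gives the second bound.

(2) By (F1), the right side of (7) converges to a limit $M$, uniformly bounded in probability, with error $\mathcal O(k^{-\gamma})$ for some $\gamma\in(0,\beta]$. Take $L=\Pi M$.

To keep $L$ away from zero, we use the standard observation that future noise cannot be cancelled by the past [cf. Pemantle (1990)]. From (7),
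$$\sqrt k\,\pi_kM=\sqrt k\,z_k+\sum_{i\ge k}\frac{\sqrt k\,c_i\pi_k}{i\,\pi_{i+1}}\epsilon_i+\mathcal O(k^{-1/4}).$$
As $k\to\infty$, the coefficients equal $b^{-1}k^{1/2-a}i^{a-1}(1+o_p(1))$, uniformly in $i\ge k$ and in $\mu$. The sum $\sum_{i\ge k}k^{1-2a}i^{2a-2}$ lies between $1$ and $1+(1-2a_1)^{-1}$. So (F2) gives
$$\sqrt k\,\pi_kM=\sqrt k\,z_k+N_k+o_p(1),$$
where $N_k$ is normal, independent of $z_k$, and has variance at least $\sigma^2/b^2$.

For each $\delta>0$ we can therefore fix $k$ so that $P(|\sqrt k\,\pi_kM|\le\delta)\le C\delta$ for all $\mu$ considered. For this $k$, the ratio $\sqrt k\,\pi_k/\Pi$ is uniformly bounded in probability. Since $\delta$ is arbitrary, so is $1/L$. ∎

When $a<1/2$, the doses thus approach the target dose from one side and remain at a distance of order $n^{-a}$. Any better estimate has to extrapolate.

## 4 Standard Normal Limits and Efficiency

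### 4.1 Likelihood-Based Norms and Their Limits Under Model (1)

The observed, incremental expected and incremental observed information used by Lin, Flournoy and Rosenberger (2019) are, at the MLE,
$$j_n=-\frac{\Psi_n'(\hat\theta_n)}{\sigma^2},\qquad I_n=\sum_{i\le n}\frac{\dot\eta(x_i,\hat\theta_n)^2}{\sigma^2},\qquad J_n=\sum_{i\le n}\frac{[y_i-\eta(x_i,\hat\theta_n)]^2\,\dot\eta(x_i,\hat\theta_n)^2}{\sigma^4}.$$
The sandwich norm of White (1982) is $j_n^2/J_n$.

**Lemma 4.1.** *Each of these four norms equals $(nb^2/\sigma^2)(1+o_p(1))$, uniformly over $\mathcal M$. For fixed $\mu\in\mathcal M$:*

1. *If $a>1/2$, then $j_n^{1/2}(\hat\theta_n-\theta^*)\xrightarrow{d}N(0,1/(2a-1))$.*
2. *If $a\le1/2$, then $j_n^{1/2}|\hat\theta_n-\theta^*|\xrightarrow{p}\infty$.*
3. *If $a<1/2$, no positive random norm gives $\hat\theta_n-\theta^*$ a mixing $N(0,1)$ limit.*

*Proof.* The claim for $j_n$ is (6). For $I_n$ and $J_n$, note that $\dot\eta(x_i,\hat\theta_n)-b$ and $y_i-\eta(x_i,\hat\theta_n)-\epsilon_i$ are both $O(|z_i|+|z_{n+1}|)$.

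The variance of $\sqrt n\,\zeta_n$ tends to $\sigma^2/[b^2(2a-1)]$ if $a>1/2$, and to infinity if $a=1/2$. Statements 1 and 2 now follow from Lemma 3.2. For statement 3, the sign of $\hat\theta_n-\theta^*$ converges almost surely to that of $L$. Conditioning on this sign rules out a symmetric normal limit. ∎

Comparing the limits of the information measures therefore gives no warning of the misspecification, and the sandwich gives no protection.

### 4.2 A Polynomial Refit and Its Random Norm

Fit a polynomial $\hat g$ of degree $p$ to the pairs $(t_k,Y_k)$, $k\le n$, by ordinary least squares. Let $\tilde\theta_n$ be the real zero of $\hat g$ nearest to $\hat\theta_n$. With $f(t)=(1,t,\dots,t^p)^\top$, define the random norm
$$H_n=\frac{\hat g'(\tilde\theta_n)^2}{\sigma^2\,f(\tilde\theta_n)^\top\big[\sum_{k\le n}f(t_k)f(t_k)^\top\big]^{-1}f(\tilde\theta_n)}.$$
If these quantities are undefined, set $\tilde\theta_n=\hat\theta_n$ and $H_n=1$.

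The smallest eigenvalue of the matrix in brackets can stay bounded, so the theory of Lai and Wei (1982) does not apply. Only the direction that matters will stabilize, as in the directional stability of Shen et al. (2026).

To prove uniform statements, consider any sequence $\mu_n\in\mathcal M$ with $a=a(\mu_n)\to\bar a$, and put $m=m(\bar a)$. In $\mathbb R^n$, let
$$v_j=(z_1^j,\dots,z_n^j),\qquad u_j=v_j/\|v_j\|,\qquad \epsilon=(\epsilon_1,\dots,\epsilon_n).$$
Let $\phi_j$ be the vector $(k^{-ja})_{k\le n}$ scaled to unit length.

Call $j$ *heavy* if $j\le m$, *light* if $j\ge2$ and $j\bar a>1/2$, and *intermediate* otherwise. At most one index is intermediate. In the next lemma, limits are in probability under $\mu_n$, and finitely many $n$ may be discarded.

**Lemma 4.2.**

1. *For heavy $j$ there are random signs $\varsigma_j$, with $\varsigma_0=1$, such that $\|\varsigma_ju_j-\phi_j\|\to0$ and $\langle\varsigma_ju_j-\phi_j,\epsilon\rangle\to0$. The Gram matrix $\Gamma_n$ of $\phi_0,\dots,\phi_m$ has a nonsingular limit, and $(\Gamma_n^{-1})_{00}\to1/\mathcal E(\bar a)$.*
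2. *If $j$ is light, then $z_k^j=\mathcal O(k^{-1/2-\gamma})$ for some $\gamma>0$. If $j$ is not light, then $\|v_j\|\to\infty$, and $\langle u_j,r\rangle\to0$ whenever $r_k=\mathcal O(k^{-1/2-\gamma})$ for some $\gamma>0$.*
3. *For $j\le p$, both $1/\|v_j\|$ and $\langle u_j,\epsilon\rangle$ are $O_p(1)$. Up to $o_p(1)$, the Gram matrix $G_n$ of $u_0,\dots,u_p$ is block diagonal, with one block for each type. Moreover $G_n^{-1}=O_p(1)$.*

*Proof.* **Indices that are not light, when $\bar a<1/2$.** Lemma 3.2(2) gives $z_k^j=L^jk^{-ja}+\mathcal O(k^{-ja-\gamma})$. Since $j\bar a\le1/2$, we have $s_{nj}^2:=\sum_{k\le n}k^{-2ja}\to\infty$. It follows that
$$\|v_j/s_{nj}-L^j\phi_j\|\to0.$$

The variable $L$ is not predictable, so we approximate it. Choose $k_n\to\infty$ with $k_n/s_{nj}\to0$, and set $L_n=k_n^az_{k_n}=L+o_p(1)$. The vector $v_j/s_{nj}-L_n^j\phi_j$ has norm $o_p(1)$, and its coordinates after $k_n$ are predictable. Its first $k_n$ coordinates contribute $O_p(k_n/s_{nj})$ to its inner product with $\epsilon$. By (F2),
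$$\langle v_j/s_{nj},\epsilon\rangle=L^j\langle\phi_j,\epsilon\rangle+o_p(1).$$
As $1/L=O_p(1)$, we obtain $\|v_j\|\to\infty$ and both approximations in statement 1, with $\varsigma_j=(\operatorname{sign}L)^j$. They hold for an intermediate $j$ as well.

Put $Q_l=n^{-1}\sum_{k\le n}(k/n)^{-la}$, so that
$$\langle\phi_i,\phi_j\rangle=Q_{i+j}/(Q_{2i}Q_{2j})^{1/2}.$$
We have $Q_l\to1/(1-l\bar a)$ if $l\bar a<1$, and $Q_l\to\infty$ if $l\bar a=1$. Together with (4), this proves the claims about $\Gamma_n$. It also shows that an intermediate column is asymptotically orthogonal to the heavy ones.

**Indices that are not light, when $\bar a\ge1/2$.** Here $m=0$, $u_0=\phi_0$, and $j=1$ is intermediate. Comparing a sum with an integral gives
$$E\zeta_k^2\asymp\frac{W(\log k)}{k},\qquad W(T)=\int_0^Te^{(1-2a)s}\,ds.$$
Let $s_n^2=\sum_{k\le n}E\zeta_k^2$. Since $1-2\bar a\le0$, we have $W(\log n-A)/W(\log n)\to1$ for each fixed $A$. Summing over $ne^{-A}\le k\le n$ and letting $A$ grow shows that $s_n^2/W(\log n)\to\infty$. In particular, $s_n\to\infty$. Because $W$ is increasing,
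$$E|\langle\phi_0,\zeta\rangle|\le C\,W(\log n)^{1/2}=o(s_n).$$

For fixed $K\ge2$ and large $n$, we have $k^{2a}E\zeta_k^2\ge c\log K$ for all $k\ge K$. Hence $\sum_{k\le n}k^{-2a}=o(s_n^2)$, and Lemma 3.2(1) gives $\|v_1-\zeta\|=o_p(s_n)$.

Diagonalizing the covariance of the Gaussian vector $\zeta$ shows that
$$Ee^{-\lambda\|\zeta\|^2}\le(1+2\lambda s_n^2)^{-1/2}\qquad(\lambda>0).$$
By Markov's inequality, both $\|\zeta\|/s_n$ and its reciprocal are $O_p(1)$. Therefore $\|v_1\|\to\infty$ and $\langle u_0,u_1\rangle\to0$. By (F2), $\langle u_1,\epsilon\rangle=O_p(1)$.

**Statement 2.** The bound for light $j$ follows from Lemma 3.2(1) with $\delta=1/8$. If $j$ is not light, then $\|v_j\|\to\infty$, so each coordinate of $u_j$ tends to zero. Split $\langle u_j,r\rangle$ at a large fixed index and apply the Cauchy–Schwarz inequality to the tail.

**Light indices.** Given $\delta>0$, every sufficiently large fixed $k$ has some $\ell_k>0$ with $\limsup_nP(|z_k|<\ell_k)<\delta$. For $\bar a<1/2$, this follows from Lemma 3.2(2). For $\bar a\ge1/2$, it follows from Lemma 3.2(1), because for large $n$ the normal variable $\zeta_k$ has variance at least $c\max(k^{-1},k^{-2a}\log k)$.

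Since also $z_k=\mathcal O(k^{-\beta})$, we can choose fixed indices $k_1<\dots<k_p$ successively. With probability as close to one as desired, $z_{k_1},\dots,z_{k_p}$ are then separated from zero and from each other by a fixed positive distance. On that event the Vandermonde matrix $(z_{k_l}^j)_{1\le l,j\le p}$ has a bounded inverse.

The Gram matrix of the light $v_j$ with $j\le p$ is therefore $O_p(1)$ and has an $O_p(1)$ inverse. By (F2), $\langle v_j,\epsilon\rangle=O_p(1)$ for these $j$. Statement 2 makes these columns asymptotically orthogonal to all the others. This completes statement 3. ∎

**Theorem 4.3.** *Let $\mathcal M_0$ be any subclass of $\mathcal M(p,a_0,B)$ on which $\inf\,(p+1)a>1/2$. Then*
$$\sup_{\mu\in\mathcal M_0}\ \sup_x\Big|P_\mu\big\{H_n^{1/2}(\tilde\theta_n-\theta^*)\le x\big\}-\Phi(x)\Big|\to0.$$
*Uniformly over $\mathcal M_0$,*
$$\frac{H_n}{n}=\mathcal I(\mu)+o_p(1),\qquad \frac{H_n}{j_n}=a^2\mathcal E(a)+o_p(1).$$
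*For each fixed $\mu\in\mathcal M_0$, the normal limit is mixing.*

*Proof.* By passing to subsequences, it suffices to treat $\mu_n\in\mathcal M_0$ with $a\to\bar a$. Then $p+1$ is light and $m\le p$.

Let $g_j$ be the Taylor coefficients of $g$ at $\theta^*$, so that $g_0=0$ and $g_1=-ab$. By (2),
$$Y=\sum_{j=0}^pg_jv_j+r+\epsilon,\qquad |r_k|\le B|z_k|^{p+1}=\mathcal O(k^{-1/2-\gamma}).$$
Write $\hat g(t)=\sum_j\hat g_j(t-\theta^*)^j$. The normal equations are
$$\big(\|v_j\|(\hat g_j-g_j)\big)_{j\le p}=G_n^{-1}\big(\langle u_j,r+\epsilon\rangle\big)_{j\le p}.\tag{8}$$
By Lemma 4.2, the right side is $O_p(1)$. Thus $\hat g_1=-ab+o_p(1)$, and $\hat g_j=O_p(1)$ for $j\ge2$.

In row zero of (8), only the heavy block contributes in the limit. There the remainder $r$ drops out and the signs $\varsigma_j$ cancel. This gives
$$\sqrt n\,\hat g_0=\langle w_n,\epsilon\rangle+o_p(1),\qquad w_n=\sum_{j\le m}(\Gamma_n^{-1})_{0j}\,\phi_j.\tag{9}$$
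The vector $w_n$ is nonrandom, and $\|w_n\|^2=(\Gamma_n^{-1})_{00}\to1/\mathcal E(\bar a)$.

On a sufficiently short fixed interval about $\theta^*$, we have $|\hat g'-\hat g_1|\le|\hat g_1|/2$ with probability as close to one as desired. For large $n$, that interval then contains exactly one zero of $\hat g$, at distance $O_p(n^{-1/2})$ from $\theta^*$. This zero is $\tilde\theta_n$, because $\hat\theta_n-\theta^*=o_p(1)$. Consequently,
$$\sqrt n(\tilde\theta_n-\theta^*)=\frac{\langle w_n,\epsilon\rangle}{ab}+o_p(1),\qquad \hat g'(\tilde\theta_n)=-ab+o_p(1).$$

The quadratic form in the denominator of $H_n$ does not depend on the polynomial basis. Multiplied by $n$, it equals $q^\top G_n^{-1}q$, where $q_j=\sqrt n(\tilde\theta_n-\theta^*)^j/\|v_j\|$. Here $q_0=1$. Next, $q_1=o_p(1)$ because $\|v_1\|\to\infty$. For $j\ge2$, $q_j=o_p(1)$ because $1/\|v_j\|=O_p(1)$.

Hence $q^\top G_n^{-1}q\to1/\mathcal E(\bar a)$. The limits for $H_n$ follow from the continuity of $\mathcal E$ and Lemma 4.1. Finally,
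$$H_n^{1/2}(\tilde\theta_n-\theta^*)=\operatorname{sign}(b)\,\frac{\langle w_n,\epsilon\rangle}{\sigma\|w_n\|}+o_p(1),$$
and the leading term is exactly standard normal.

Each coordinate of $w_n$ tends to zero, so for fixed $\mu$ the limit is unchanged by conditioning on an event of any $\mathcal F_k$. Approximating events of $\mathcal F_\infty$ gives mixing. ∎

Once $(p+1)a>1/2$, raising the degree further costs nothing at first order.

### 4.3 Lower Bounds

We now show that no method of analysis can avoid the factor $\mathcal E(a)$. Fix $\mu\in\mathcal M$. Let $\mathcal N_\delta$ consist of the mean functions obtained by adding to $g$ a polynomial in $t-\theta^*$ of degree at most $m(a)$, with coefficients in $[-\delta,\delta]$. Take $\delta$ small enough that $\mathcal N_\delta\subset\mathcal M(p,a_0/2,2B)$.

**Theorem 4.4.** *For every sequence of estimators $T_n$ and every $x>0$,*
$$\limsup_{n\to\infty}\ \inf_{\nu\in\mathcal N_\delta}P_\nu\Big\{\sqrt{n\,\mathcal I(\mu)}\,|T_n-\theta^*(\nu)|\le x\Big\}\le2\Phi(x)-1.$$
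*If $(p+1)a>1/2$, then $\tilde\theta_n$ attains this bound in the limit $\delta\to0$.*

*Proof.* Put $m=m(a)$. For $h\in\mathbb R^{m+1}$, let $\mu_{n,h}$ correspond to
$$g(t)+\sum_{j=0}^mh_j\,n^{ja-1/2}(t-\theta^*)^j.$$
For fixed $h$ and large $n$, this function lies in $\mathcal N_\delta$. Moreover,
$$\theta^*(\mu_{n,h})=\theta^*+\frac{h_0+o(1)}{ab\sqrt n},\qquad a(\mu_{n,h})=a+O(n^{ma-1/2}).\tag{10}$$

Let $\Lambda_n$ be the Gram matrix of the regressors $n^{ja-1/2}(t_k-\theta^*)^j$, $0\le j\le m$. If $m=0$, then $\Lambda_n=1$. If $m\ge1$, apply Lemma 3.2(2) under $\mu_{n,h}$. By (10), uniformly for $k\le n$,
$$k^a(t_k-\theta^*)=L+O_p(1)k^{-\gamma}+o_p(1).$$
It follows that
$$\Lambda_n=\Big(\frac{L^{i+j}}{1-(i+j)a}\Big)_{i,j}+o_p(1).$$
The powers of $L$ cancel from the $(0,0)$ entry of the inverse. So in either case (4) gives $(\Lambda_n^{-1})_{00}\to1/\mathcal E(a)$. Also $\Lambda_n^{-1}=O_p(1)$, with asymptotic bounds that do not depend on $h$, because the bounds on $L$ and $1/L$ are uniform.

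Give $h$ the prior $N(0,\tau^2I)$. The dose rule does not involve $h$, so the log-likelihood is exactly quadratic in $h$. The posterior of $h_0$ is therefore normal, with variance
$$V_n=[(\sigma^{-2}\Lambda_n+\tau^{-2}I)^{-1}]_{00},\qquad |V_n-\sigma^2(\Lambda_n^{-1})_{00}|\le\sigma^4\|\Lambda_n^{-1}\|^2/\tau^2.$$
Fix $x'>x$. Among intervals of a given length, a normal law gives the most mass to the one centered at its mean. So, under the joint law of $h$ and the data,
$$P\Big\{\sqrt{\mathcal E(a)}\,\big|ab\sqrt n(T_n-\theta^*)-h_0\big|\le x'\sigma\Big\}\le E\Big[2\Phi\Big(\frac{x'\sigma}{\sqrt{\mathcal E(a)V_n}}\Big)-1\Big].$$
By (10), the left side is at least the infimum in the theorem minus $o(1)$. The upper limit of the right side as $n\to\infty$ tends to $2\Phi(x')-1$ as $\tau\to\infty$. Now let $x'\downarrow x$.

Attainment follows from Theorem 4.3 and the continuity of $\mathcal I$. ∎

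The last theorem shows that the smoothness threshold in Theorem 4.3 cannot be lowered.

**Theorem 4.5.** *Let $\mu\in\mathcal M(p,a_0,B)$ have $(p+1)a\le1/2$.*

1. *The refitted estimator satisfies $\tilde\theta_n-\theta^*=O_p(n^{-(p+1)a})$.*
2. *For any positive $\rho_n=o(n^{-(p+1)a})$ and all large $n$, there are $\mu_n\in\mathcal M(p,a_0/2,2B)$ with $|\theta^*(\mu_n)-\theta^*(\mu)|\ge\rho_n$ such that the total variation distance between the laws of the first $n$ observations under $\mu_n$ and $\mu$ tends to zero.*

*In particular, uniform root-$n$ estimation over the latter class is impossible if $(p+1)a<1/2$.*

*Proof.* (1) Every $j\le p$ is heavy, and
$$\langle u_j,r\rangle=O_p\Big(n^{ja-1/2}\sum_{k\le n}k^{-(j+p+1)a}\Big)=O_p\big(n^{1/2-(p+1)a}\big).$$
Equation (8) gives $\hat g_j-g_j=O_p(n^{-(p+1-j)a})$. The zero is then located as in Theorem 4.3.

(2) Take a smooth $\psi$ supported in $[-1,1]$, with $\psi(0)>0$ and with derivatives of orders $0,\dots,p+1$ bounded by $B$. Choose $\delta_n=o(n^{-a})$ with $\delta_n^{p+1}/\rho_n\to\infty$. Add $\delta_n^{p+1}\psi((t-\theta^*)/\delta_n)$ to $g$. This change tends to zero in $C^1$, so the resulting $\mu_n$ lies in the stated class. It moves the zero by at least $\psi(0)\delta_n^{p+1}/(2B)$.

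Under $\mu$, Lemma 3.2(2) shows that only $O_p(1)$ indices $k\le n$ have $|z_k|<\delta_n$. The sum of the squared changes in the conditional means therefore tends to zero in probability. By (F2), so does the log-likelihood ratio. The likelihood ratio has mean one, so it converges to one in $L^1$. ∎

## 5 Adaptive Design Examples

The first two examples use working models from Lin, Flournoy and Rosenberger (2019), with $\mathcal X=\Theta=[0.25,4]$ and $\theta^*$ interior.

### 5.1 The Logistic-Location Model

Here $\eta(x,\theta)=[1+e^{x-\theta}]^{-1}$, and the locally optimal dose is $d(\theta)=\theta$. Suppose the true curve has a different slope:
$$\mu(x)=[1+e^{\kappa(x-\theta^*)}]^{-1},\qquad 0<\kappa<2.$$
Then $\vartheta(t)=\theta^*+(1-\kappa)(t-\theta^*)$. So (A1) holds, the target is the true median effective dose, and $a=\kappa$.

Table 1 lists the limits given by Lemma 4.1 and Theorem 4.3. If the true curve is one fifth as steep as assumed, the observed information overstates the usable information by a factor of 900. The flatter curve accounts for a factor of 25, and the need to extrapolate accounts for a factor of 36.

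**Table 1.** Limiting coverage of the nominal 95% interval $\hat\theta_n\pm1.96\,j_n^{-1/2}$, and the information available.

| $a$ | Coverage | Least degree $p$ | $\mathcal E(a)$ | $\lim H_n/j_n$ |
|---|---|---|---|---|
| 1 | 0.95 | 1 | 1 | 1 |
| 3/4 | 0.83 | 1 | 1 | 9/16 |
| 1/2 | 0 | 1 | 1 | 1/4 |
| 1/3 | 0 | 1 | 1/4 | 1/36 |
| 1/4 | 0 | 2 | 1/9 | 1/144 |
| 1/5 | 0 | 2 | 1/36 | 1/900 |
| 1/6 | 0 | 3 | 1/100 | 1/3600 |

With $p=3$, the interval $\tilde\theta_n\pm1.96\,H_n^{-1/2}$ has limiting coverage 0.95 in every row, uniformly for $1/6\le\kappa\le1$. For an integer $N\ge2$, formula (3) reduces to
$$\mathcal E(1/N)=\binom{N-1}{\lfloor(N-1)/2\rfloor}^{-2},$$
so the cost of extrapolation grows exponentially in $1/a$.

### 5.2 The Exponential-Scale Model

Here $\eta(x,\theta)=e^{-\theta x}$ and $d(\theta)=1/\theta$. Let the truth be the Weibull curve $\mu(x)=\exp\{-(\theta^*x)^\kappa\}$, with $0<\kappa\le1$. Then $\vartheta(t)=(\theta^*)^\kappa t^{1-\kappa}$. Its difference quotient about $\theta^*$ is continuous and lies in $[0,1)$, so (A1) holds. The target is the true scale parameter, $a=\kappa$, and Table 1 applies unchanged.

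### 5.3 The Linear Model

Take $\eta(x,\theta)=b(\theta-x)$ and $d(\theta)=\theta$. The MLE is $\bar x_n+\bar y_n/b$, truncated to $\Theta$. Away from the truncation, this is the Robbins–Monro recursion $x_{n+1}=x_n+y_n/(bn)$ [Lai and Robbins (1979)]. The target is the zero of $\mu$, and $a=-\mu'(\theta^*)/b$.

A step size that is too small thus slows the iterates to the rate $n^{-a}$. For smooth $\mu$ satisfying (A1), the recorded trajectory still determines the zero at rate $n^{-1/2}$. The optimal asymptotic variance is $\sigma^2/[\mu'(\theta^*)^2\mathcal E(a)]$.

## 6 Discussion

This work began with the question of whether random information measures remain meaningful when the model that selects the doses is wrong. They agree with one another, and all miss the same factor $a^2\mathcal E(a)$. The term $a^2$ corrects the slope. Each factor of $\mathcal E(a)$ is the cost of one Taylor term of the unknown mean function whose trace in the data, $k^{-ja}$, fades too slowly to be separated from a constant without loss.

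The degree can be chosen from the data when $\mu$ is infinitely differentiable. The proofs of Theorems 4.3 and 4.5 show that the slope of the straight-line fit is consistent for every $a$. It therefore gives a consistent estimate $\hat a=-\hat g_1/\dot\eta(x_n,\hat\theta_n)$. With probability tending to one, $\hat p=\lceil1/(2\hat a)\rceil$ takes one of two values, both satisfying $(p+1)a>1/2$. Since $w_n$ in (9) does not depend on $p$, the pointwise conclusions of Theorem 4.3 hold with $\hat p$. An unknown $\sigma^2$ can be replaced by the consistent estimate $n^{-1}\sum_kY_k^2$.

The results are asymptotic, and we have not studied finite samples. For $a>1/2$ the information about the slope grows only logarithmically, so the normal approximation may be reached slowly. We have also assumed normal errors, a scalar parameter, the contraction condition (A1), and an update after every subject. Vector parameters and stages of growing size remain to be investigated.
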